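# Global Convergence of an Amended Accelerated Cimmino Algorithm, and a Counterexample to a Conjecture of Iusem and De Pierro

Claude

*Autonomous unpublished manuscript*

**Summary.** Iusem and De Pierro proved local convergence of the accelerated nonlinear Cimmino algorithm for inconsistent convex feasibility problems, and conjectured global convergence for a slight variant. We disprove the conjecture with five half-planes. We then amend the algorithm with a few running sums and no additional projections. Whenever a weighted least squares solution exists, the amended algorithm converges to one from every starting point (weakly, in Hilbert space), and it identifies the conflicting constraints in finitely many iterations. One version eventually coincides with the original algorithm. Another takes steps at least as long, and extends Pierra's extrapolation to inconsistent problems. For polyhedra in $\mathbb R^n$ the convergence is linear.

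*Subject Classifications.* AMS(MOS): 90C25, 65K05, 47H09, 65F10.

## 1. Introduction

Cimmino's method [7], in its nonlinear form, moves from a point to a weighted mean of its projections on $m$ closed convex sets. With relaxation parameters bounded away from 0 and 2, it converges to a weighted least squares solution whenever one exists [8, 9]. Projection methods for inconsistent problems are surveyed in [6].

Two classical accelerations allow parameters far above 2. Censor and Elfving [5] average over the violated constraints only. Pierra [14] computes an extrapolation factor from the residuals; the convergence theory of his method assumes that the sets have a common point (see [1] and its references). For two possibly disjoint sets, Cegielski and Suchocka [4] obtain variable step sizes from estimates of the distance between the sets.

Our point of departure is the work of Iusem and De Pierro [12] on the first acceleration. Their main result [12, Theorem 3] gives convergence in $\mathbb R^n$ from every point if the problem is consistent, and from points near the least squares solutions otherwise. They observed that the algorithm can oscillate, and conjectured that it becomes globally convergent if coinciding projections are counted once in the test that switches the acceleration on. We know of no earlier resolution of this conjecture.

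We obtain three kinds of results.

i) *Global convergence.* We remove the restriction on the starting point by amending the algorithm (Theorem 1). Provided that a least squares solution exists, one version differs from the original in only finitely many iterations, whose number we bound (Corollary 1). A second version uses an extrapolation formula that reduces to Pierra's in the consistent case and remains valid in the inconsistent one (Corollary 2).

ii) *A sharp local theorem.* For the unamended algorithm, we replace the radius of [12], half the smallest nonzero residual at a solution, by a weighted median of these residuals. This radius cannot be improved in general (Theorem 2).

iii) *Necessity of an amendment.* The conjecture is false, even for linear inequalities in the plane (Theorem 4). Moreover, in a suitable dimension, no time-independent method that uses a bounded number of past iterations can both reproduce the original algorithm on consistent problems and converge globally (Theorem 5).

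Falling back on a plain step when an accelerated one fails a test is a familiar device [15, 16], as is the use of Fejér monotonicity. A switch from plain to accelerated steps near convergence was suggested in [12, Sect. 6], without a rule guaranteeing convergence. The new ingredients here are the extrapolation formula (4)–(5), the identification test (7), and the construction of Sect. 6.

## 2. The Algorithm

Let $C_1,\dots,C_m$ be nonempty closed convex subsets of a real Hilbert space $\mathcal H$, with projections $P_i$ and weights $\lambda_i>0$ that add up to 1. Put $P=\sum_i\lambda_iP_i$ and

$$r_i(x)=x-P_ix,\qquad g(x)=\sum_{i=1}^m\lambda_ir_i(x)=x-Px,\qquad f(x)=\sum_{i=1}^m\lambda_i\|r_i(x)\|^2. \tag{1}$$

Let $F$ be the set of minimizers of $f$, that is, of weighted least squares solutions. Let $I(x)=\{i: x\notin C_i\}$. For a set $J$ of indices write $\lambda(J)=\sum_{i\in J}\lambda_i$ and

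$$\mu(J)=\begin{cases}1/\lambda(J)&\text{if } |J|\ge2,\\ 1&\text{otherwise.}\end{cases} \tag{2}$$

The algorithm of [12] is

$$x^{k+1}=\bar Px^k,\qquad \bar Px=x-\mu(I(x))\,g(x). \tag{3}$$

Given a set $W$ of indices, to be thought of as the constraints suspected of conflict, define

$$q(x,W)=\sum_{i\notin W}\lambda_i\|r_i(x)\|^2+\frac1{\lambda(W)}\Big\|\sum_{i\in W}\lambda_ir_i(x)\Big\|^2, \tag{4}$$

where the last term is omitted if $W=\emptyset$. Set

$$\Lambda(x,W)=q(x,W)/\|g(x)\|^2\quad\text{if } g(x)\ne0, \tag{5}$$

and $\Lambda(x,W)=\mu(I(x)\cup W)$ if $g(x)=0$. For $W=\emptyset$, (5) is Pierra's factor $f(x)/\|g(x)\|^2$. Proposition 2 will show that $\Lambda(x,W)\ge\mu(I(x)\cup W)\ge1$.

Fix $\theta\in[1,2)$ and a nondecreasing sequence of positive numbers with

$$\tau_k\to\infty,\qquad \tau_k/k\to0, \tag{6}$$

for instance $\tau_k=\tau\sqrt{k+1}$ with any $\tau>0$.

**Amended algorithm.** Take any $x^0\in\mathcal H$ and put $b_0=0$. At iteration $k$:

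*Step 1.* Compute

$$a_i^k=\lambda_i\sum_{j=0}^k\|r_i(x^j)\|^2,\qquad W_k=\{i: a_i^k>2\tau_k\}. \tag{7}$$

*Step 2.* Form a trial point

$$\hat x^k=x^k-\alpha_kg(x^k),\qquad 1\le\alpha_k\le\theta\,\Lambda(x^k,W_k). \tag{8}$$

*Step 3.* If

$$b_k+\|\hat x^k-x^k\|^2\le\tau_k, \tag{9}$$

*accept* the trial point: $x^{k+1}=\hat x^k$ and $b_{k+1}=b_k+\|\hat x^k-x^k\|^2$. Otherwise *reject* it: $x^{k+1}=Px^k$ and $b_{k+1}=b_k$.

By induction, $b_k\le b_{k+1}\le\tau_k$. An iteration uses the same $m$ projections as (3). Only the $m+1$ sums $a_i^k,b_k$ and the counter $k$ need to be carried along. We single out two choices, both with $\theta=1$:

$$\text{Rule A: }\ \alpha_k=\mu(I(x^k)\cup W_k),\qquad\qquad \text{Rule B: }\ \alpha_k=\Lambda(x^k,W_k).$$

## 3. Auxiliary Results

We use the following standard facts [3, Chaps. 4, 5, 9, 12].

- Each $r_i$ satisfies $\langle r_i(x)-r_i(y),x-y\rangle\ge\|r_i(x)-r_i(y)\|^2$.
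- The function $f$ is convex, weakly lower semicontinuous and differentiable, with $\nabla f=2g$. Hence $F=\{g=0\}$ is closed and convex.
- If $\|x^k-z\|$ is nonincreasing for every $z\in F\neq\emptyset$, and all weak cluster points of $(x^k)$ lie in $F$, then $(x^k)$ converges weakly to a point of $F$.

We also need [12, Lemma 2], which is the inequality

$$f(Px)\le\sum_i\lambda_i\|Px-P_ix\|^2=f(x)-\|g(x)\|^2. \tag{10}$$

The first assertion of the next proposition is [12, Proposition 4].

**Proposition 1.** *Let $F\ne\emptyset$. The vectors $\bar r_i=r_i(z)$ do not depend on $z\in F$. For all $x\in\mathcal H$ and $z\in F$,*

$$\langle g(x),x-z\rangle\ge\Delta(x):=\sum_{i=1}^m\lambda_i\|r_i(x)-\bar r_i\|^2. \tag{11}$$

*Proof.* Since $g(z)=0$, the first fact above gives $\langle g(x),x-z\rangle\ge\sum_i\lambda_i\|r_i(x)-r_i(z)\|^2$. If $x\in F$ too, the left side vanishes, so $r_i(x)=r_i(z)$. □

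When $F\neq\emptyset$, we call $I=\{i:\bar r_i\ne0\}$ the set of *conflicting constraints*. It is empty exactly when $C=\bigcap_iC_i\ne\emptyset$, and then $F=C$. Since $\sum_i\lambda_i\bar r_i=0$, a nonempty $I$ has at least two elements.

**Proposition 2.** *Let $x\in\mathcal H$ and $W\subset\{1,\dots,m\}$.*

i) $\|g(x)\|^2\le\lambda(I(x)\cup W)\,q(x,W)$. *Hence* $\Lambda(x,W)\ge\mu(I(x)\cup W)$.

ii) *If $F\ne\emptyset$ and $I\subset W$, then $q(x,W)\le\Delta(x)$.*

*Proof.* i) Let $w=\lambda(W)^{-1}\sum_{i\in W}\lambda_ir_i(x)$, with $w=0$ if $W=\emptyset$. Apply the Cauchy–Schwarz inequality to

$$g(x)=\sum_{i\in I(x)\setminus W}\lambda_ir_i(x)+\lambda(W)\,w.$$

ii) For $i\notin W$ we have $\bar r_i=0$, so the corresponding terms of $q$ and $\Delta$ agree. It also follows that $\sum_{i\in W}\lambda_i\bar r_i=0$. Therefore

$$\Big\|\sum_{i\in W}\lambda_ir_i(x)\Big\|^2=\Big\|\sum_{i\in W}\lambda_i(r_i(x)-\bar r_i)\Big\|^2\le\lambda(W)\sum_{i\in W}\lambda_i\|r_i(x)-\bar r_i\|^2.\qquad\square$$

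Taking $W=I$ in both parts yields

$$\|g(x)\|^2\le\lambda(I(x)\cup I)\,\Delta(x)\le\Delta(x). \tag{12}$$

**Proposition 3.** *Let $z\in F$, $\alpha>0$, $\theta\in[1,2)$ and $y=x-\alpha g(x)$. If $\alpha\|g(x)\|^2\le\theta\Delta(x)$, then*

$$\|x-z\|^2-\|y-z\|^2\ge(2-\theta)\,\alpha\,\Delta(x)\ge\frac{2-\theta}{\theta}\|y-x\|^2. \tag{13}$$

*Proof.* By (11), the left side is at least $2\alpha\Delta(x)-\alpha^2\|g(x)\|^2$. Now use $\|y-x\|^2=\alpha^2\|g(x)\|^2\le\theta\alpha\Delta(x)$. □

**Proposition 4.** *Let $F\ne\emptyset$. Suppose that $\Delta(x^k)\to0$ and that, from some index on, $\|x^{k+1}-z\|\le\|x^k-z\|$ for all $z\in F$. Then $r_i(x^k)\to\bar r_i$ in norm for every $i$, and $(x^k)$ converges weakly to a point of $F$.*

*Proof.* The first assertion follows from the definition of $\Delta$. It gives $f(x^k)\to\min f$, so all weak cluster points lie in $F$. Apply the third fact above. □

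## 4. Convergence Results

We first bound the cumulative deviation of the residuals from the vectors $\bar r_i$. This bound shows that (7) finds the conflicting constraints, after which the trial steps are safe. When $F\ne\emptyset$ we write

$$D=d(x^0,F),\qquad \gamma=\min_{i\in I}\lambda_i\|\bar r_i\|^2,$$

and we let $z^0$ be the projection of $x^0$ on $F$. A minimum over the empty set is $+\infty$. In Lemmas 1 and 2 and in Theorem 1, $(x^k)$ is any sequence generated by the amended algorithm.

**Lemma 1.** *If $F\neq\emptyset$, then for every $k$*

$$\|x^k-z^0\|^2+\sum_{j<k}\Delta(x^j)\le D^2+b_k. \tag{14}$$

*Proof.* It suffices to show that

$$\|x^{j+1}-z^0\|^2\le\|x^j-z^0\|^2-\Delta(x^j)+b_{j+1}-b_j.$$

For an accepted step, expand the square and use (11) and $\alpha_j\ge1$. For a rejected step, use (12) and Proposition 3 with $\alpha=\theta=1$. □

**Lemma 2.** *Let $F\neq\emptyset$ and $\tau_k\ge D^2$. Then $W_k\subset I$. If also $8\tau_k<(k+1)\gamma$, then $W_k=I$.*

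*Proof.* By (14), for every $i$,

$$\lambda_i\sum_{j=0}^k\|r_i(x^j)-\bar r_i\|^2\le D^2+b_{k+1}\le2\tau_k.$$

For $i\notin I$ this says that $a_i^k\le2\tau_k$. For $i\in I$, the triangle inequality in $\mathcal H^{k+1}$ gives

$$\sqrt{a_i^k}\ge\sqrt{(k+1)\gamma}-\sqrt{2\tau_k},$$

which exceeds $\sqrt{2\tau_k}$ under the second hypothesis. □

By (6), there are integers $K'\ge K\ge0$ such that

$$D^2\le\tau_k<\frac{(k+1)\gamma}8\quad\text{for all }k\ge K,\qquad\qquad \tau_{K'}\ge\frac{2+\theta}{2-\theta}\,\tau_K. \tag{15}$$

**Theorem 1.** *For every $x^0\in\mathcal H$, the amended algorithm converges weakly if and only if $F\ne\emptyset$. If $F\neq\emptyset$, then:*

i) *$W_k=I$ for all $k\ge K$;*

ii) *the trial point is accepted for all $k\ge K'$;*

iii) *the weak limit belongs to $F$, and $r_i(x^k)\to\bar r_i$ in norm for every $i$.*

*Proof.* Let $F\ne\emptyset$. Part i) is Lemma 2. For $k\ge K$, (8) and Proposition 2.ii) give

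$$\alpha_k\|g(x^k)\|^2\le\theta\,q(x^k,I)\le\theta\,\Delta(x^k).$$

By (12), the same bound $\theta\Delta(x^k)$ holds with 1 in place of $\alpha_k$. So for $k\ge K$ and every $z\in F$, (13) applies both to the step from $x^k$ to $\hat x^k$ and to the step from $x^k$ to $x^{k+1}$.

By (14) and (15), $\|x^K-z^0\|^2\le2\tau_K$. Summing (13), we get

$$\sum_{k\ge K}\Delta(x^k)\le\frac{2\tau_K}{2-\theta}. \tag{16}$$

Proposition 4 now gives weak convergence and iii).

Next, sum the outer inequality in (13) over the steps $K,\dots,k-1$ and the trial step at $k$. This gives

$$b_k+\|\hat x^k-x^k\|^2\le b_K+\frac\theta{2-\theta}\|x^K-z^0\|^2\le\frac{2+\theta}{2-\theta}\,\tau_K .$$

Hence (9) holds for $k\ge K'$, which proves ii).

Finally, suppose that $F=\emptyset$ and that $(x^k)$ has a weak limit $x$. Choose $y$ with $f(y)<f(x)$. By weak lower semicontinuity there is $\delta>0$ such that $f(x^k)\ge f(y)+\delta$ for all large $k$. Convexity gives $2\langle g(x^k),x^k-y\rangle\ge f(x^k)-f(y)$. Consequently, for all large $k$,

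$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\delta+b_{k+1}-b_k.$$

For an accepted step this follows from $\alpha_k\ge1$. For a rejected step it follows from (10), since then $f(x^k)-\|g(x^k)\|^2\ge f(x^{k+1})\ge f(y)+\delta$. Summation yields $k\delta\le\tau_k+O(1)$, contradicting (6). □

We turn to the unamended algorithm. If $I\ne\emptyset$, define the weighted median

$$\rho^*=\min\big\{t:\ \lambda(\{i\in I:\|\bar r_i\|\le t\})\ge\tfrac12\lambda(I)\big\}.$$

If $I=\emptyset$, put $\rho^*=\infty$. The hypothesis of [12, Theorem 3] is $D\le\rho:=\frac12\min_{i\in I}\|\bar r_i\|$, and clearly $\rho^*\ge2\rho$.

**Theorem 2.** *If $F\ne\emptyset$ and $D<\rho^*$, then (3) converges weakly to a point of $F$. The conclusion can fail for $D=\rho^*$.*

*Proof.* Let $S=\{i\in I:\|\bar r_i\|\le D\}$. If $I\ne\emptyset$, then $\theta:=1+\lambda(S)/\lambda(I\setminus S)<2$. If $I=\emptyset$, take $\theta=1$.

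Suppose that $d(x,F)\le D$. Every point of $F$ is at distance $\|\bar r_i\|$ from $C_i$, so $I\setminus S\subset I(x)$. Therefore $\mu(I(x))\,\lambda(I(x)\cup I)\le\theta$, and (12) gives

$$\mu(I(x))\,\|g(x)\|^2\le\theta\,\Delta(x).$$

By induction, (13) holds at every step of (3) and $d(x^k,F)\le D$ for all $k$. Thus $\sum_k\Delta(x^k)<\infty$, and Proposition 4 applies.

For the last assertion, let $0<t\le\frac12$. In $\mathbb R$, take two copies of $(-\infty,0]$ with weights $(1-t)/2$ and two copies of $[1,\infty)$ with weights $t/2$. Then $F=\{t\}$ and $\rho^*=t$, while $\bar P0=1$ and $\bar P1=0$. □

**Corollary 1.** *Let $F\ne\emptyset$ and use Rule A.*

i) *We have $x^{k+1}=\bar Px^k$ for all but finitely many $k$. If $\tau_k=\tau\sqrt{k+1}$, the number of exceptions is less than*

$$10\,\big(1+\max\{D^4/\tau^2,\ 64\tau^2/\gamma^2\}\big).$$

ii) *If $\tau_0\ge D^2$ and $D<\min_{i\in I}\|\bar r_i\|$, there are no exceptions.*

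*Proof.* i) By Theorem 1, an index $k\ge K'$ can be an exception only if $I\not\subset I(x^k)$. In that case $\Delta(x^k)\ge\gamma$. By (15) and (16), there are at most $2\tau_K/\gamma<(K+1)/4$ such indices. For $\tau_k=\tau\sqrt{k+1}$, (15) holds with

$$K=\lfloor\max\{D^4/\tau^2,\,64\tau^2/\gamma^2\}\rfloor,\qquad K'=9K+8.$$

The bound follows.

ii) In the proof of Theorem 2 we now have $S=\emptyset$ and $\theta=1$. So the iterates of (3) violate every constraint in $I$, and by (13) the squared lengths of their steps add up to at most $D^2\le\tau_0$. Suppose that the two algorithms agree up to $x^k$. Lemma 2 gives $W_k\subset I\subset I(x^k)$, so $\hat x^k=\bar Px^k$, and (9) holds. □

Thus, when $\tau_0\ge D^2$, Rule A generates exactly the sequence (3) in every case covered by [12, Theorem 3].

**Corollary 2.** *Let $F\neq\emptyset$ and use Rule B. For all large $k$,*

$$x^{k+1}=x^k-\Lambda(x^k,I)\,g(x^k),\qquad \Lambda(x^k,I)\ge\mu(I(x^k)).$$

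*If $C\ne\emptyset$ and $\tau_0\ge D^2$, the whole sequence is that of Pierra's method.*

*Proof.* The first assertion follows from Theorem 1 and Proposition 2.i), because iii) of that theorem gives $I\subset I(x^k)$ for large $k$. In the second situation, Lemma 2 gives $W_k=\emptyset$ for all $k$. Proposition 2.ii) and (13) then bound the left side of (9) by $D^2$. □

## 5. Applications

Let $\mathcal H=\mathbb R^n$ and let every $C_i$ be a polyhedron. This covers linear inequalities and the blocks of interval inequalities of [12, Sect. 5]. The quadratic function $\sum_i\lambda_i\|x-y_i\|^2$ is bounded below on the polyhedron $\mathbb R^n\times C_1\times\dots\times C_m$, so it attains its minimum there [10]. Hence $F\ne\emptyset$.

We translate the sets so that they meet, as is done for two sets in [2]:

$$F=\bigcap_{i=1}^m(C_i+\bar r_i).$$

Indeed, $z-\bar r_i=P_iz\in C_i$ for $z\in F$. Conversely, a point $x$ of the intersection has $d(x,C_i)\le\|\bar r_i\|$ for all $i$, so $f(x)\le\min f$. By Hoffman's error bound for polyhedra [11], there is $\kappa>0$ such that

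$$d(x,F)\le\kappa\max_i d(x,C_i+\bar r_i)\qquad\text{for all }x. \tag{17}$$

**Theorem 3.** *For polyhedra in $\mathbb R^n$, the amended algorithm converges R-linearly from every starting point to some $x^*\in F$. Suppose further that $C=\emptyset$, that the weights are equal, and that Rule A or B is used. Let $m^*$ be the number of indices with $x^*\notin\operatorname{int}C_i$. Then, for all large $k$,*

$$d(x^{k+1},F)^2\le\Big(1-\frac1{m^*\kappa^2}\Big)\,d(x^k,F)^2. \tag{18}$$

*Proof.* Since $P_ix+\bar r_i\in C_i+\bar r_i$, we have $d(x,C_i+\bar r_i)\le\|r_i(x)-\bar r_i\|$. So (17) gives $\Delta(x)\ge\lambda_{\min}\kappa^{-2}d(x,F)^2$, where $\lambda_{\min}=\min_i\lambda_i$. For $k\ge K'$, apply (13) with $z$ the projection of $x^k$ on $F$:

$$d(x^{k+1},F)^2\le\big(1-(2-\theta)\,\alpha_k\lambda_{\min}\kappa^{-2}\big)\,d(x^k,F)^2 .$$

The distances to this $z$ do not increase afterwards, so $\|x^k-x^*\|\le2d(x^k,F)$. As $\alpha_k\ge1$, the first assertion follows.

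Under the further hypotheses, for large $k$ we have $W_k=I\subset I(x^k)$ and $2\le|I(x^k)|\le m^*$. Hence $\alpha_k\ge m/m^*$, which gives (18). □

The factor in (18) does not involve $m$. If we add any number of polyhedra containing $F$ in their interiors, then $F$ is unchanged, $\kappa$ remains valid, and $m^*$ is at most the original number of sets.

Parameters in $(0,2]$ cannot achieve this. Near $x^*$, (11) and (12) give $\|g(x)\|\le(m^*/m)\,d(x,F)$. A step with such a parameter therefore ends at distance at least $(1-2m^*/m)\,d(x,F)$ from $F$.

## 6. Nonconvergence Results

Let $\bar I(x)=\{P_ix:P_ix\ne x\}$. The variant proposed in [12, Sect. 6] uses the factor $1/\lambda(I(x))$ when $|\bar I(x)|\ge2$, and the factor 1 otherwise. It agrees with (3) wherever $|\bar I(x)|\ge2$. The conjecture is that this variant converges globally.

Our examples use weights of very different sizes. The heavy constraints are satisfied one after another along a curved path, and the lightest ones then send the iterate back to the start.

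Let $N\ge2$. Take $y^0,\dots,y^N\in\mathbb R^n$, and put $y^{N+1}=y^0$ and $e^j=y^{j+1}-y^j$. We call this closed polygon a *spiral* if its edges span $\mathbb R^n$ and

$$\langle e^j,e^{j+1}\rangle>0\quad(0\le j<N),\qquad\quad\langle e^j,y^l-y^{j+1}\rangle>0\quad(2\le j+2\le l\le N). \tag{19}$$

Let $H_j=\{x:\langle e^j,x-y^{j+1}\rangle\ge0\}$, and let $\Pi_j$ be the projection on its boundary hyperplane. Note that $\Pi_jy^j=\Pi_jy^{j+1}=y^{j+1}$. For $\varepsilon>0$, let $\mathcal S_\varepsilon$ be the system

$$H_0,\ \dots,\ H_{N-1},\ H_N+\varepsilon e^N,\ H_N-\varepsilon e^N,$$

with weights proportional to $1,\varepsilon,\dots,\varepsilon^{N-1},\varepsilon^N/2,\varepsilon^N/2$. Let $U_j$ be the closed ball with center $y^j$ and radius $2\eta$.

**Lemma 3.** *Fix a spiral and a sufficiently small $\eta>0$. For all sufficiently small $\varepsilon$ and every $x^0$ with $\|x^0-y^0\|\le\eta$, the sequence (3) for $\mathcal S_\varepsilon$ splits into consecutive stages, labelled $0,1,\dots,N,0,1,\dots$, with these properties.*

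i) *Stage $j$ consists of a point of $U_j$, possibly followed by a point of $U_{j+1}$.*

ii) *The points of stage $j$ lie in $H_i$ for all $i<j$.*

iii) *Every iterate satisfies $|\bar I(x^k)|\ge2$.*

*In particular, the sequence does not converge.*

*Proof.* By (19), for small $\eta$ there is $c>0$ such that:

(a) $U_j\cap H_j=\emptyset$ for $j\le N$, and $U_j\cap H_{j+1}=\emptyset$ for $j<N$;

(b) $U_l\subset H_i$ for $i+2\le l\le N$;

(c) $\langle e^j,\Pi_{j+1}x-y^{j+1}\rangle\ge c$ for $x\in U_{j+1}$ and $j<N$.

Indeed, the corresponding strict inequalities hold at the centers of the balls. We may also assume that $U_0\cap U_1=\emptyset$. For small $\varepsilon$, (a) remains true for both translates of $H_N$. Below, the constants in $O(\cdot)$ depend only on the spiral and on $\eta$.

We show by induction on $j\le N$ that stage $j$ begins at a point $x$ satisfying

$$x=\Pi_{j-1}\cdots\Pi_0x^0+O(\varepsilon),\qquad x\in H_i\ \text{ for all } i<j. \tag{20}$$

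Since the $\Pi_i$ are nonexpansive, (20) implies $\|x-y^j\|\le\eta+O(\varepsilon)$, so $x\in U_j$. For $j=0$ take $x=x^0$.

Let $j<N$. By (a), $x$ violates $H_j$ and $H_{j+1}$, where $H_{j+1}$ stands for both translates if $j+1=N$. Hence $x'=\bar Px$ is the weighted mean of the projections on the violated sets. The heaviest of these sets is $H_j$, so

$$x'=\Pi_jx+O(\varepsilon)\in U_{j+1}.$$

By (b), $x'\in H_i$ for all $i<j$. If also $x'\in H_j$, the next stage begins at $x'$, and (20) holds for $j+1$.

Otherwise $x'$ is the second point of stage $j$. It violates $H_j$ and, by (a), also $H_{j+1}$. So

$$x''=\bar Px'=(1-\varepsilon)\Pi_jx'+\varepsilon\,\Pi_{j+1}x'+O(\varepsilon^2).$$

This holds for $j+1=N$ too, because the projections on the two translates have mean $\Pi_Nx'$. As $\Pi_jx'$ lies on the boundary of $H_j$, (c) gives

$$\langle e^j,x''-y^{j+1}\rangle\ge c\varepsilon-O(\varepsilon^2)>0.$$

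Thus $x''\in H_j$. Moreover $x''=\Pi_jx'+O(\varepsilon)=\Pi_jx+O(\varepsilon)\in U_{j+1}$, so $x''\in H_i$ for $i<j$ by (b). The next stage begins at $x''$, and again (20) holds for $j+1$.

At each point of stage $j$, the projection on $H_j$ lies in $U_{j+1}$, which does not meet $H_{j+1}$. The projections on $H_j$ and $H_{j+1}$ are therefore distinct, which gives iii) for this stage.

Stage $N$ consists of one point $x$. It violates exactly the two translates of $H_N$, with distinct projections $\Pi_Nx\pm\varepsilon e^N$. Hence

$$\bar Px=\Pi_Nx=\Pi x^0+O(\varepsilon),\qquad \Pi=\Pi_N\cdots\Pi_0.$$

The affine map $\Pi$ fixes $y^0$. Its linear part is the product of the orthogonal projections on the subspaces $(e^j)^\perp$. A vector whose norm is preserved by this product is orthogonal to every $e^j$, and so is zero. The product therefore has norm $\omega<1$. For small $\varepsilon$,

$$\|\bar Px-y^0\|\le\omega\eta+O(\varepsilon)\le\eta,$$

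and the argument can be repeated from $\bar Px$. The sequence visits both $U_0$ and $U_1$ infinitely often. □

**Theorem 4.** *For all sufficiently small $\varepsilon>0$, consider the half-planes*

$$\xi_1\ge10,\qquad \xi_1+\xi_2\ge14,\qquad 2\xi_2-\xi_1\ge-3,\qquad 11\xi_1+4\xi_2\le\pm137\varepsilon,$$

*with weights proportional to $1,\varepsilon,\varepsilon^2,\varepsilon^3/2,\varepsilon^3/2$. Then $F\ne\emptyset$. From every point of a disc centered at the origin, (3) and its conjectured variant generate the same sequence, which does not converge and has no cluster point in $F$. After repeating constraints, the same behavior occurs with equal weights.*

*Proof.* The system is $\mathcal S_\varepsilon$ for the polygon

$$y^0=(0,0),\quad y^1=(10,0),\quad y^2=(12,2),\quad y^3=(11,4). \tag{21}$$

Its edges are $(10,0)$, $(2,2)$, $(-1,2)$, $(-11,-4)$. The consecutive inner products in (19) are $20$, $2$ and $3$. The only further condition is $\langle e^0,y^3-y^1\rangle=10>0$. So Lemma 3 applies.

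We have $F\ne\emptyset$ by Sect. 5. A cluster point in $F$ would force convergence by Theorem 2.

For equal weights, take $\varepsilon=1/p$ with $p$ a large integer, and list $H_j$ exactly $2p^{3-j}$ times for $j=0,1,2$. This changes neither the sequence nor the sets $\bar I(x^k)$. □

Say that a method has *memory $L$* if $x^{k+1}$ is a fixed function of the list

$$(x^j,P_1x^j,\dots,P_mx^j),\qquad\max\{0,k-L\}\le j\le k.$$

The function may depend on $n$, $m$ and the weights, but not on $k$ or on the sets. Both (3) and its conjectured variant have memory 0.

**Theorem 5.** *Given an integer $L\ge0$ and $R>0$, there are $n$, $m$ and weights with the following property. Suppose that a method of memory $L$ generates the sequence (3) on every consistent problem with $d(x^0,C)\le R$. Then, on some inconsistent system of half-spaces, it fails to converge from an open set of starting points.*

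*Proof.* Put $M=2L+2$ and $N=3M$. Divide each of the first three edges of (21) into $M$ equal parts, and relabel the vertices $y^0,\dots,y^N$.

The inequalities (19) persist. Indeed, $\langle e^j,\cdot\rangle$ increases strictly along the original edge containing $e^j$. At every later original vertex up to $(11,4)$ it exceeds its value at the end of that edge, and so it does on the segments between them. Furthermore, for $l\le L+1$,

$$M\langle e^{2M},y^l-y^{2M+1}\rangle=8-\frac{10l+5}{M}>0.$$

Thus $y^0,\dots,y^{L+1}$ are interior to $H_{2M}$.

Embed the plane in $\mathbb R^N$ and perturb the vertices so that they become affinely independent, keeping all these strict inequalities. The result is a spiral in which any $N$ edges are linearly independent. The two translates of $H_N$ are nested. So replacing either $H_0$ or $H_{2M}$ by $\mathbb R^N$ turns $\mathcal S_\varepsilon$ into a consistent system.

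Apply Lemma 3, with $\eta$ so small that $U_0,\dots,U_{L+1}\subset H_{2M}$. The system $\mathcal S_\varepsilon$ is inconsistent, by Theorem 2. Outside stage 0, all iterates lie in $H_0$. In the stages $2M+1,\dots,N,0,\dots,L$, all iterates lie in $H_{2M}$. Since $N-2M\ge L$, any block of at most $L+1$ consecutive iterates lies entirely in $H_0$ or entirely in $H_{2M}$.

Replacing that half-space by $\mathbb R^N$ changes none of the projections of the block. Hence the block, together with the next iterate, is the beginning of a sequence (3) for one of our two consistent systems.

The iterates stay in a fixed bounded set, and (3) commutes with dilations. After shrinking the whole configuration, we may therefore assume that all iterates are within distance $R$ of the feasible sets of both consistent systems. By induction on $k$, the method must then generate the sequence (3) on the shrunken system, and this sequence does not converge. □

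By Corollary 1.ii), Rule A with $\tau_0\ge R^2$ does reproduce (3) on all the consistent problems in Theorem 5, and by Theorem 1 it converges whenever $F\neq\emptyset$. Its running sums and counter therefore cannot be replaced by a bounded window of past iterations.

## 7. Final Remarks

Rule B can be faster than (3) by an arbitrarily large factor on inconsistent problems. In $\mathbb R^3$, with equal weights, take

$$\xi_1\sin\varphi\pm\xi_2\cos\varphi\le0,\qquad\xi_3\ge1,\qquad\xi_3\le-1,$$

where $0<\varphi<\pi/2$ and $s=\sin^2\varphi\le1/3$. At a point $x=(t,0,0)$ with $t>0$, all four constraints are violated, $d(x,F)=t$ and $g(x)=(ts/2,0,0)$. From $x^0=(1,0,0)$, algorithm (3) therefore gives $d(x^k,F)=(1-s/2)^k$.

Now use Rule B with $\tau_k=\sqrt{k+1}$. For $k\le63$ we have $W_k=\emptyset$, and the trial step has length at least $1/s\ge3$, so it is rejected. At $k=64$, (7) gives $W_k=\{3,4\}$ and $\Lambda(x^k,W_k)=2/s$. The trial point is the origin, and it is accepted. So $x^{65}\in F$, however small $\varphi$ is.

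The guarantees have limits. The sequence $(\tau_k)$ has no effect on whether the algorithm converges, but it governs the length of the initial phase through (15). That phase can be long when $\gamma$ is small, and the bound (18) applies only to large $k$. We also claim no improvement on the worst-case rates of momentum methods [13] applied to $f$. Our results concern the acceleration obtainable within Cimmino's iteration, by the choice of its relaxation parameter alone.

## References

1. Bargetz, C., Kolobov, V.I., Reich, S., Zalas, R.: Linear convergence rates for extrapolated fixed point algorithms. arXiv:1805.03932 (2018)
2. Bauschke, H.H., Borwein, J.M.: Dykstra's alternating projection algorithm for two sets. J. Approx. Theory **79**, 418–443 (1994)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed. Cham: Springer 2017
4. Cegielski, A., Suchocka, A.: Relaxed alternating projection methods. SIAM J. Optim. **19**, 1093–1106 (2008)
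5. Censor, Y., Elfving, T.: New methods for linear inequalities. Linear Algebra Appl. **42**, 199–211 (1982)
6. Censor, Y., Zaknoon, M.: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529 (2018)
7. Cimmino, G.: Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari. Ric. Sci. **1**, 326–333 (1938)
8. Combettes, P.L.: Inconsistent signal feasibility problems: least-squares solutions in a product space. IEEE Trans. Signal Process. **42**, 2955–2966 (1994)
9. De Pierro, A.R., Iusem, A.N.: A parallel projection method of finding a common point of a family of convex sets. Pesquisa Operacional **5**, 1–20 (1985)
10. Frank, M., Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. **3**, 95–110 (1956)
11. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
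12. Iusem, A.N., De Pierro, A.R.: Convergence results for an accelerated nonlinear Cimmino algorithm. Numer. Math. **49**, 367–378 (1986)
13. Nesterov, Yu.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. **27**, 372–376 (1983)
14. Pierra, G.: Decomposition through formalization in a product space. Math. Program. **28**, 96–115 (1984)
15. Themelis, A., Patrinos, P.: SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. arXiv:1609.06955 (2016)
16. Zhang, J., O'Donoghue, B., Boyd, S.: Globally convergent type-I Anderson acceleration for non-smooth fixed-point iterations. arXiv:1808.03971 (2018)
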